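# How many runs does it take to derandomize knockoffs? Sharp bounds for symmetric aggregation in a Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derandomized knockoffs pools $M$ runs of the knockoff filter so that, for large $M$, the selected set no longer depends on the random seed. In this paper, we determine how large $M$ must be. We work with $p$ independent Gaussian features and the marginal covariance difference statistic, and allow any rule that sees only the statistics from independent runs and treats the features symmetrically. For every response model, if $M=o(p^2/\log p)$, then two analysts with the same data almost never report the same set, unless it contains almost none or almost all of the nulls. In a linear model with a fixed fraction of signals and $n\gg p$ samples, we find the best probability of exact agreement within a factor of two, among rules that approximate derandomized knockoffs. The rule attaining it has finite-sample false discovery rate (FDR) control and succeeds once $M\gg p^2/\log p$. At typical target levels, the usual e-BH step needs order $p^2$ runs. For sparse signals, we give the exact boundary between signal strength and number of runs.

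## 1 Introduction

The model-X knockoff filter (Barber and Candès, 2015; Candès et al., 2018) selects variables by comparing each feature with a randomly generated control. Two analysts who apply it to the same data will usually report different discoveries.

Ren and Barber (2024) address this by converting each of $M$ runs into e-values, averaging them, and applying the e-BH procedure of Wang and Ramdas (2022). Their method controls the FDR for every $M$. In their Section 3.3, they also show that its output coincides with a deterministic set $S_\infty$ with probability at least $1-2p\exp(-2\Delta^2M/p^2)$, where $\Delta$ is an unknown, data-dependent margin. They advise taking $M$ as large as one can afford.

Each run requires a new model fit, so it matters how far this guarantee can be improved. The e-BH cutoff may land between two nearly tied features. A better rule could move the cutoff to a safer place, or use the statistics in another way altogether. Could such a rule remove the dependence on the seed with $\log p$ runs, or with $p$ runs?

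**Our contributions.** We show that no symmetric wrapper around independent knockoff runs can do so in general. For independent Gaussian features and the marginal covariance difference statistic, we prove the following.

- If the boundary of the selected set lies where the z-scores have density at least $\rho$ (a power of $p$), then two analysts agree with probability at most
$$2\Phi(-x)+o(1),\qquad x=\frac{\kappa\rho}{\sqrt{M\log\rho}},\qquad \kappa\approx1.68 .$$
The nulls alone suffice for this bound, so it applies to every response model (Theorem 1 and Corollary 1).
- In a linear model with a fixed fraction of signals and $n\gg p$, a modification of derandomized knockoffs attains agreement probability $\Phi(-x)/\Phi(x)$. It keeps the finite-sample FDR guarantee and the asymptotic power (Theorems 2 and 3). The constant $\kappa$ is therefore optimal. At typical levels, e-BH misses the optimal order by a factor $\log p$ (Theorem 4).
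- In a sparse linear model with $k$ signals and $n\gg k\log p$, the signal strength needed for reproducible selection moves from the exact recovery boundary to the almost full recovery boundary as $M$ grows from $p^{o(1)}$ to $k^2$ (Corollary 2).

### 1.1 Problem setup

We observe $n$ i.i.d. copies of $(X,Y)$, stacked as $(\mathbf X,\mathbf Y)$. The set of nulls is $\mathcal H_0=\{j:Y\perp\!\!\!\perp X_j\mid X_{-j}\}$, and $\mathcal H_1$ is its complement. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one.

Except in Section 1.2 and Theorem 2, we assume that $X\sim\mathcal N(0,I_p)$ and that $Y$ is real and almost surely nonzero. The knockoff matrices $\tilde{\mathbf X}^{(m)}$ are independent copies of $\mathbf X$, and the statistics are
$$W^{(m)}=\frac{(\mathbf X-\tilde{\mathbf X}^{(m)})^\top\mathbf Y}{\|\mathbf Y\|},\qquad m\in[M].$$
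Given the data, these are i.i.d. $\mathcal N(Z,I_p)$, where $Z=\mathbf X^\top\mathbf Y/\|\mathbf Y\|$.

A *rule* is a possibly randomized map from $(W^{(1)},\dots,W^{(M)})$ to a set $S\subseteq[p]$. It is *symmetric* if relabelling the features relabels its output in the same way, in distribution. A rule may be tuned to the true model. The procedures of Ren and Barber (2024) and Ren, Wei and Candès (2023) are symmetric rules.

A second analyst applies the same rule to the same data, with independent knockoffs and independent internal randomness, and obtains $S'$. Primes on random quantities refer to this analyst. We study $\mathbb P(S=S')$.

For any response model, the null columns of $\mathbf X$ are independent of the other columns and $\mathbf Y$. Hence the null $Z_j$ are i.i.d. $\mathcal N(0,1)$ and independent of the other $Z_j$. We also use the *linear model*
$$Y=X^\top\mu/\sqrt n+\sqrt{1-\|\mu\|^2/n}\;\mathcal N(0,1),\qquad\|\mu\|^2=o(n).\tag{1}$$
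Here $Z\mid\mathbf Y\sim\mathcal N(\mu\|\mathbf Y\|/\sqrt n,\ I_p-\mu\mu^\top/n)$, so the law of $Z$ is within $o(1)$ of $\mathcal N(\mu,I_p)$ in total variation. Under (1) we therefore take $Z\sim\mathcal N(\mu,I_p)$.

### 1.2 Background: derandomized knockoffs

Fix $\alpha_{\rm kn},\alpha\in(0,1)$. Let $T^{(m)}$ be the smallest nonzero $t$ among the $|W_j^{(m)}|$ such that
$$1+\#\{j:W_j^{(m)}\le-t\}\le\alpha_{\rm kn}\,\#\{j:W_j^{(m)}\ge t\},$$
or $\infty$ if there is none. Define
$$e_j^{(m)}=\frac{p\,\mathbf 1\{W_j^{(m)}\ge T^{(m)}\}}{1+\#\{i:W_i^{(m)}\le-T^{(m)}\}},\qquad e_j^{\rm avg}=\frac1M\sum_{m=1}^Me_j^{(m)} .$$
For any valid model-X knockoffs and statistics, Ren and Barber (2024, proof of Theorem 3) show that
$$\sum_{j\in\mathcal H_0}\mathbb E[e_j^{\rm avg}]\le p.\tag{2}$$

A set $S$ is *self-consistent* if $e_j^{\rm avg}\ge p/(\alpha|S|)$ for all $j\in S$. Derandomized knockoffs reports the e-BH set $S_{\rm ebh}$, the self-consistent set that contains all others. The set $S_\infty$ is defined in the same way from $e_j^\infty=\mathbb E[e_j^{(1)}\mid\mathbf X,\mathbf Y]$.

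### 1.3 Additional related work

Lee and Ren (2024) improve the power of derandomized knockoffs by conditional calibration. Ramdas (2026) pools knockoff evidence into feature-wise allocations. Ritzwoller and Romano (2023) choose the number of sample splits so that a real-valued aggregate is reproduced within a tolerance. Sun and Melikechi (2026) bound the feature-wise stability of selection across independent datasets. Our question concerns exact reproduction of the whole set from one dataset, and we know of no earlier lower bound on the number of knockoff runs this requires.

Exact agreement is the criterion used for replicable algorithms (Impagliazzo et al., 2022), which Hopkins et al. (2024) relate to tilings of small surface area (Kindler et al., 2008). The closest mathematical predecessor is the work of Braverman and Minzer (2021) on permutation-symmetric tilings. Both of our main arguments build on their ideas, as described in Section 3.4.

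## 2 A lower bound for every symmetric rule

### 2.1 The main bound

Let $H(y)=y\log y-y+1$, and define
$$c_0=2\int_0^1\sqrt{H(u^2)}\,du,\qquad\kappa=\sqrt2\,c_0\approx1.68 .$$
Given $J\subseteq[p]$, we say that $S$ *splits* an interval $I$ if $S$ contains some, but not all, of the indices $j\in J$ with $Z_j\in I$.

**Theorem 1.** *Fix $c>0$. Suppose that $Z_j\sim\mathcal N(\mu_j,1)$, $j\in J$, are independent of each other and of the remaining coordinates, with $|\mu_j|\le\log p$. Let $I\subseteq[-\log p,\log p]$ be an interval on which*
$$\sum_{j\in J}\phi(z-\mu_j)\ge\rho\ge p^c .$$
*Then, uniformly over $M$ and over symmetric rules,*
$$\mathbb P(S=S'\text{ and }S\text{ splits }I)\le2\Phi\Big(-\frac{\kappa\rho}{\sqrt{M\log\rho}}\Big)+o(1).$$

The proof is in Appendix A. Symmetry enters only through the next lemma. Write $\sigma=M^{-1/2}$ and
$$U=\frac1M\sum_{m=1}^MW^{(m)}=Z+\sigma\xi,\qquad\xi\sim\mathcal N(0,I_p).$$
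Call $\{i,j\}$ a *mixed inversion* if exactly one of $i,j$ is in $S$ and $(U_i-U_j)(U_i'-U_j')<0$.

**Lemma 1.** *For any data and any symmetric rule, the number $D$ of mixed inversions satisfies $\mathbb E[D\,\mathbf 1\{S=S'\}]\le2$.*

*Proof.* The residuals $W^{(m)}-U$ are independent of $(Z,U)$, and their law is invariant under relabelling. Hence $\mathbb P(S=s\mid Z,U)=k(s\mid U)$ for a kernel with $k(\tau s\mid\tau u)=k(s\mid u)$ for every permutation $\tau$.

Fix $Z$ and a set $s$. For $i\in s$ and $j\notin s$, let $\tau_{ij}$ be their transposition and let $R_{ij}=\{u:(u_i-u_j)(Z_i-Z_j)\le0\}$. The conditional density $q$ of $U'$ satisfies $q(u)\le q(\tau_{ij}u)$ on $R_{ij}$. Therefore
$$\mathbb P(S'=s,\,U'\in R_{ij}\mid Z)\le\int k(\tau_{ij}s\mid\tau_{ij}u)\,q(\tau_{ij}u)\,du=\mathbb P(S'=\tau_{ij}s\mid Z).$$
The sets $\tau_{ij}s$ are distinct, so these probabilities sum to at most one. We may take $s=S$, since $S$ is independent of $(S',U')$ given $Z$. The same bound holds with the analysts exchanged. Every mixed inversion has $U\in R_{ij}$ or $U'\in R_{ij}$, which proves the claim. ∎

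The lemma implies that analysts who agree must cut their sorted statistics at nearly the same place. We then construct an energy, centered at this cut, that tends to increase when one analyst's statistics are replaced by the other's. It cannot increase in both directions, and this gives the factor $2$ in Theorem 1.

### 2.2 Consequences for variable selection

We first apply the theorem to the nulls alone.

**Corollary 1.** *Consider any response model and any sample size. Let $p_0=|\mathcal H_0|$ and $p^c\le v\le p_0/2$ for a fixed $c>0$. If $M=o\big(v^2\log(p_0/v)/\log p\big)$, then every symmetric rule satisfies*
$$\mathbb P\big(S=S',\ v\le|S\cap\mathcal H_0|\le p_0-v\big)\to0 .$$

*Proof.* Define $t$ by $p_0\Phi(-t)=v/4$, so that $t^2\asymp\log(p_0/v)$. W.h.p. fewer than $v$ nulls have $|Z_j|>t$. On the event in question, $S$ then splits $[-t,t]$ with $J=\mathcal H_0$. Apply Theorem 1 with $\rho=p_0\phi(t)\ge tv/4$. ∎

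A procedure that makes $k$ discoveries and uses its FDR budget selects about $\alpha k$ nulls. The number of runs it needs is thus quadratic in $\alpha k$, up to a logarithm. The next result gives the cost in signal strength of using fewer runs.

**Corollary 2.** *In model (1), let $k=\lfloor p^\vartheta\rfloor$ entries of $\mu$ equal $\sqrt{2r\log p}$ and let the rest be zero. Let $M=p^{\gamma+o(1)}$ with $0<\gamma<2\vartheta<2$, and put*
$$r^*=\Big(\sqrt{1-\gamma/2}+\sqrt{\vartheta-\gamma/2}\Big)^2 .$$

*(a) If $r<r^*$, then $\mathbb P(S=S',\ |S\cap\mathcal H_1|\ge\varepsilon k,\ |S|\le p/2)\to0$ for every symmetric rule and every $\varepsilon>0$.*

*(b) If $r>r^*$, then some symmetric rule has $\mathbb P(S=S')\to1$ and $|S\triangle\mathcal H_1|=o_P(k)$.*

*Proof.* (a) Choose $\eta\in(\gamma/2,\vartheta)$ with $\sqrt r<\sqrt{1-\eta}+\sqrt{\vartheta-\eta}$. Let $t=(\log p)^{1/4}$ and $I=[-t,\sqrt{2r\log p}+t]$. Each point of $I$ is within $\sqrt{2(1-\eta)\log p}$ of zero or within $\sqrt{2(\vartheta-\eta)\log p}$ of the signal mean. So Theorem 1 applies with $J=[p]$ and $\rho\asymp p^\eta$, and its bound tends to zero. The interval contains all but $o_P(k)$ signals and all but $o_P(p)$ features. Hence w.h.p. the event in question forces $S$ to split $I$.

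(b) Choose $\eta\in(0,\gamma/2)$ with $\sqrt r>\sqrt{1-\eta}+\sqrt{\vartheta-\eta}$. Select $\{j:U_j>z\}$, where $z=\sqrt{2(1-\eta)\log p}$. The expected number of $Z_j$ within $\sigma\log p$ of $z$ is at most $p^{\eta-\gamma/2+o(1)}$. Thus $S=S'=\{j:Z_j>z\}$ w.h.p. The latter set makes at most $p^{\eta+o(1)}=o(k)$ errors in expectation. ∎

As $\gamma\to0$, the boundary $r^*$ tends to $(1+\sqrt\vartheta)^2$, and as $\gamma\to2\vartheta$ it tends to $1-\vartheta$. These are the classical boundaries for exact and almost full recovery (Genovese et al., 2012).

## 3 Attaining the bound

### 3.1 The procedure

We replace the e-BH cutoff by a nearby cutoff that has few statistics around it. Candidate cutoffs are scored using the increasing profile $\psi:[0,\infty)\to[0,1)$ defined by
$$\psi(0)=0,\qquad\frac{d\psi}{dy}=\sqrt{H(\psi^2)}.\tag{3}$$
Since $H(u^2)\sim2(1-u)^2$ as $u\to1$, the profile tends to $1$ without reaching it. The same profile gives the energy in the proof of Theorem 1. Set
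$$\psi_\varepsilon(y)=\min\Big\{\frac{\psi(|y|)}{1-\varepsilon},1\Big\},\qquad B_\varepsilon=\int_{\mathbb R}H(\psi_\varepsilon^2).$$

**Algorithm 1: Derandomized knockoffs with a stable cutoff**

*Input:* statistics $W^{(1)},\dots,W^{(M)}$; levels $\alpha_{\rm kn},\alpha$; $\varepsilon\in(0,1/2)$; fixed constants $\omega_1,\dots,\omega_K>0$, where $K=\lfloor p^{1-\varepsilon}\rfloor$.

1. Compute $U$, $e^{\rm avg}$ and $S_{\rm ebh}$. If $S_{\rm ebh}$ is empty, return it.
2. Set $\hat z=\varepsilon\lfloor\min_{j\in S_{\rm ebh}}U_j/\varepsilon+5/2\rfloor$.
3. With $N=\#\{j:|U_j-\hat z|\le p^{-1/3}\}$, set
$$\hat\rho=\varepsilon p\Big(1+\Big\lfloor\frac{N}{2\varepsilon p^{2/3}}\Big\rfloor\Big),\qquad L=\frac{(1-2\varepsilon)\log p}{\hat\rho B_\varepsilon}.$$
4. For $l\in[K]$, set $z_l=\hat z+l(\log p)^2/p$ and $r_l=\prod_j\psi_\varepsilon^2\big((U_j-z_l)/L\big)$.
5. Let $\hat l$ be the first maximizer of $r_l/\omega_l$.

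*Output:* $\{j:U_j>z_{\hat l}\}$ if this set is self-consistent, and $S_{\rm ebh}$ otherwise.

The algorithm is a deterministic, symmetric function of the runs. The constants $\omega_l$ only choose among cutoffs in a short window, and validity does not depend on them.

**Theorem 2.** *In any model-X problem, with any valid knockoffs and statistics and any fixed $M,\varepsilon,\omega$, Algorithm 1 satisfies $\mathrm{FDR}\le\alpha$.*

*Proof.* This is the self-consistency argument of Blanchard and Roquain (2008) and Wang and Ramdas (2022). The output $S$ is self-consistent, so
$$\frac{|S\cap\mathcal H_0|}{|S|\vee1}\le\frac\alpha p\sum_{j\in\mathcal H_0}e_j^{\rm avg}.$$
Take expectations and apply (2). ∎

### 3.2 The optimal probability of agreement

Fix $\pi\in(0,1)$ and $\mu_0>0$. The *dense model* is model (1) with $\lfloor\pi p\rfloor$ entries of $\mu$ equal to $\mu_0$ and the rest zero. Let $f$ and $\bar F$ be the density and survival function of $(1-\pi)\mathcal N(0,1)+\pi\mathcal N(\mu_0,1)$. Let $G$ be the distribution function of the same mixture with both variances equal to $2$. Define
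$$t_{\rm kn}=\inf\Big\{t>0:\frac{G(-t)}{1-G(t)}\le\alpha_{\rm kn}\Big\},\qquad g(z)=\frac{\Phi(z-t_{\rm kn})}{G(-t_{\rm kn})},$$
and $z^*=\inf\{z:\alpha g(z)\bar F(z)\ge1\}$. We assume that
$$z^*<\infty\quad\text{and}\quad\alpha g\bar F>1\text{ on some interval }(z^*,z^*+c).\tag{4}$$
Under (4), $S_\infty$ is asymptotically $\{j:Z_j>z^*\}$ (Lemma B.1).

Condition (4) is mild. By analyticity, for fixed $\alpha_{\rm kn}$ it holds for all but countably many $\alpha$ with $\alpha\sup g\bar F>1$. This last inequality holds for large $\mu_0$ whenever $\alpha_{\rm kn}<\alpha/(1+\alpha)$. To see this, evaluate at $z=\mu_0/2$ and use $G(-t_{\rm kn})\le\pi\alpha_{\rm kn}/(1-\alpha_{\rm kn})$.

Call a sequence of rules *faithful* if $|S\triangle S_\infty|=o_P(p)$. Faithful rules have the same limiting power as derandomized knockoffs.

**Theorem 3.** *In the dense model, assume (4) and suppose that*
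$$\frac{\kappa\,p\,f(z^*)}{\sqrt{M\log p}}\to x\in[0,\infty].$$

*(a) Every faithful sequence of symmetric rules satisfies $\limsup\mathbb P(S=S')\le2\Phi(-x)$.*

*(b) If $x<\infty$, there are deterministic choices of $\varepsilon\to0$ and $\omega$ for which Algorithm 1 is faithful and $\liminf\mathbb P(S=S')\ge\Phi(-x)/\Phi(x)$.*

The proof is in Appendix B.2. Agreement with probability tending to one is thus possible if and only if $M\gg p^2/\log p$.

**Remark 1 (Sharpness of the constant).** The two bounds differ by the factor $2\Phi(x)\le2$. For every $\eta>0$, $\Phi(-(1+\eta)x)/\Phi(-x)\to0$ as $x\to\infty$. Hence Theorem 1 is false with any constant larger than $\kappa$.

**Remark 2 (Choice of $\omega$).** The bound in (b) holds on average over i.i.d. standard exponential $\omega_l$, drawn once and then used by everyone. When $x=0$, Markov's inequality shows that such a draw works w.h.p.

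### 3.3 Comparison to Ren and Barber (2024)

The e-BH step does not attain the optimal order.

**Theorem 4.** *In the dense model, fix $\alpha_{\rm kn}$ and $\alpha_1<\alpha_2<1$ with $\alpha_1\sup g\bar F>1$. If $p\le M=o(p^2)$, then*
$$\int_{\alpha_1}^{\alpha_2}\mathbb P\big(S_{\rm ebh}(\alpha)=S'_{\rm ebh}(\alpha)\big)\,d\alpha\to0 .$$

The proof is in Appendix B.3. For $p^2/\log p\ll M\ll p^2$ and typical levels $\alpha$, changing $o(p)$ decisions therefore raises the agreement probability from nearly zero to nearly one.

### 3.4 Comparison to Braverman and Minzer (2021)

Braverman and Minzer show that the least surface area of a permutation-symmetric body that tiles $\mathbb R^p$ under integer translations is of order $p/\sqrt{\log p}$. This corresponds to our noise level $\sigma\asymp\sqrt{\log p}/p$. We take two ideas from them: an energy that would have to increase in both directions, and a smooth random choice of a cutoff far from all coordinates.

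Their lower bound gives an unspecified constant probability that a random segment leaves the tile. A selection rule has no tiling structure, and only the endpoints $U$ and $U'$ are compared. Lemmas 1 and A.1 handle this. The other new ingredient is the profile (3), which is extremal for both arguments. It yields the optimal constant and determines the whole agreement curve within a factor of two.

## 4 Discussion

We have shown that the stabilization guarantee for derandomized knockoffs cannot be improved beyond order $p^2/\log p$ runs by any symmetric wrapper, already in a simple Gaussian problem. In that problem, this order can be attained with finite-sample FDR control.

The lower bound concerns methods that treat the statistic as a black box. An analyst who knows the form of our statistic could compute $Z$ directly, and other statistics may be cheaper to derandomize. It would be interesting to find the rate for the Lasso coefficient-difference statistic, or for deliberately dependent runs. The bound also concerns exact agreement. It does not conflict with the large reductions in feature-wise variability that Ren and Barber observe with 50 or 100 runs.

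## Appendix A: Proof of Theorem 1

### A.1 Preliminaries

Passing to a subsequence, assume that $\kappa\rho/\sqrt{M\log\rho}\to x$. The case $x=0$ is trivial. A rule may ignore extra runs, so by increasing $M$ the case $x=\infty$ follows from the cases of large finite $x$. Assume then that $0<x<\infty$.

Write $I=[a_1,a_2]$ and set
$$\ell=\log\rho,\quad L=\frac{\ell}{c_0\rho},\quad w=\rho^{-1/2},\quad d=(\log\ell)^{1/4},\quad a_0=a_1-w .$$
Then $\ell\asymp\log p$, $\rho\sigma\asymp\sqrt\ell$, and $\sqrt2\sigma/L\sim x/\sqrt\ell$. All indices below lie in $J$. We use three facts.

- On $[a_1-2w,a_2+2w]$, the densities of the $Z_j$ sum to at least $(1-o(1))\rho$, and so do those of the $U_j$. This holds because $w\log p\to0$ and $\sigma\to0$.
- W.h.p. $|U_j-Z_j|<w$ and $|U_j-\mu_j|\le\ell$ for all $j$, and likewise for $U'$.
- Given $(U,S)$, the differences $U_j'-U_j$ are independent, with
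$$U_j'-U_j\sim\mathcal N\Big(-\frac{\sigma^2(U_j-\mu_j)}{1+\sigma^2},\ \sigma^2+\frac{\sigma^2}{1+\sigma^2}\Big).\tag{5}$$

We next record properties of $\psi$, with dots denoting derivatives. By (3), $\ddot\psi=\psi\log\psi^2$. Substitution and integration by parts give
$$\int_0^\infty\dot\psi^2=\int_0^\infty H(\psi^2)=-\int_0^\infty\psi^2\log\psi^2=\frac{c_0}2,\qquad\text{so}\quad\int_0^\infty(1-\psi^2)=c_0.\tag{6}$$
The function $h=-\log\psi$ is positive and decreasing, and
$$\dot h^2=e^{2h}-1-2h,\qquad\ddot h=\dot h^2+2h.\tag{7}$$

Fix a small $\varepsilon>0$; constants $C$ may depend on it. By (7), the first three derivatives of $h$ are bounded in absolute value by $Ch$ on $[\varepsilon,\infty)$. Redefine $h$ on $(-\infty,\varepsilon)$ so that it is positive, $C^3$, and constant on $(-\infty,0]$. Then $h$ is bounded and the derivative bounds hold on $\mathbb R$. In particular, $h(y+t)\le e^{C|t|}h(y)$.

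### A.2 Agreement forces a common cut

Call $\mathbf 1\{j\in S\}$ the *label* of $j$. Let $j_0$ be the index of the smallest $U_j$ above $a_0$, and let $\mathcal T$ be the set of indices whose label differs from that of $j_0$. Define
$$\tau=\min\{U_j:j\in\mathcal T,\ U_j>a_0\},$$
with $\min\varnothing=\infty$, and let $i$ attain the minimum. Put $s_j=1$ if $U_j\ge\tau$ and $s_j=-1$ otherwise. Define the primed versions from $(U',S')$. Let $\mathcal E$ be the event that $S=S'$ and $S$ splits $I$.

**Lemma A.1.** *On $\mathcal E$, outside an event of probability $o(1)$,*
$$\tau,\tau'\le a_2+w,\qquad|\tau-\tau'|\le d\sigma,\qquad\#\{j:s_j\ne s_j'\}\le4d .$$

*Proof.* Both labels occur among the indices with $Z_j\in I$, which gives the first claim. Let $\mathcal B=[a_0-3d\sigma,a_0+3d\sigma]$. Outside an event of probability $o(1)$, the following hold on $\mathcal E$.

1. There are at most $d$ mixed inversions, by Lemma 1 and Markov's inequality.
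2. Both $U_{j_0}$ and $U'_{j_0'}$ are at most $a_0+\sigma$, since $\rho\sigma\to\infty$.
3. Each $j\in\{j_0,i,j_0',i'\}$ has $|U_j-U_j'|\le d\sigma$. This follows from (5), since each of these indices is determined by one analyst's statistics and output.
4. More than $d$ indices have $U_j$ below $\mathcal B$ and $U_j'$ above it. Their number is a sum of independent indicators with mean at least $(1-o(1))\rho\sigma\,\Phi(-3d-1)^2=\ell^{1/2-o(1)}$.

Call $j$ a *resident* if $U_j,U_j'\in\mathcal B$. All residents have the same label. Otherwise, every index in item 4 would form a mixed inversion with some resident, contradicting item 1.

By items 2 and 3, $j_0$ and $j_0'$ are residents. So $\mathcal T=\mathcal T'$, and neither $i$ nor $i'$ is a resident. By item 3, this forces $\tau,\tau'>a_0+2d\sigma$, and hence $U_i',U_{i'}>a_0$. Therefore
$$\tau'\le U_i'\le\tau+d\sigma,\qquad\tau\le U_{i'}\le\tau'+d\sigma .$$

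Now suppose that $U_j<\tau$ and $U_j'\ge\tau'$. If $j\notin\mathcal T$, then $\{j,i'\}$ is a mixed inversion. If $j\in\mathcal T$, then $U_j\le a_0<U_{j_0}$ and $U_j'>a_0+2d\sigma\ge U'_{j_0}$, so $\{j,j_0\}$ is a mixed inversion. There are thus at most $2d$ such indices. The opposite direction is symmetric. ∎

### A.3 An energy that increases in both directions

Take a grid of mesh $\varepsilon L$ with an independent uniform shift. Let $z$ and $z'$ be the largest grid points not exceeding $\tau$ and $\tau'$. When $|\tau-\tau'|\le d\sigma$, they differ with probability at most $d\sigma/(\varepsilon L)=o(1)$.

Define
$$y_j=2\varepsilon+s_j\frac{U_j-z}{L},\qquad\Gamma_j=h\Big(y_j+s_j\frac{U_j'-U_j}L\Big)-h(y_j),$$
and define $\Gamma_j'$ by exchanging the analysts. If $z=z'$ and $s_j=s_j'$, then $\Gamma_j'=-\Gamma_j$. So on $\mathcal E$, outside an event of probability $o(1)$, Lemma A.1 gives
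$$\sum_j\Gamma_j+\sum_j\Gamma_j'\le4d\Big(\max_j|\Gamma_j|+\max_j|\Gamma_j'|\Big).$$
Since the analysts are exchangeable,
$$\mathbb P(\mathcal E)\le2\,\mathbb P\Big(\tau\le a_2+w,\ \sum_j\Gamma_j\le4d\max_j|\Gamma_j|\Big)+o(1).\tag{8}$$

**The energy is large at every possible cut.** Let $A=2\sum_jh(y_j)$. Since $\varepsilon\le y_j\le2\varepsilon+|U_j-z|/L$, we have $A\ge A(z)$, where
$$A(t)=-\sum_j\log\psi^2\big(2\varepsilon+|U_j-t|/L\big).$$
For each fixed $t\in[a_0-\varepsilon L,a_2+w]$, independence and (6) give
$$\mathbb Ee^{-A(t)}\le\exp\Big\{-(2-o(1))\rho L\int_{2\varepsilon}^\infty(1-\psi^2)\Big\}\le\rho^{-2+4\varepsilon/c_0+o(1)} .$$
This range contains $O(\rho)$ grid points. By Markov's inequality and a union bound, w.h.p.
$$A\ge(1-5\varepsilon/c_0)\,\ell\quad\text{whenever }\tau\le a_2+w.\tag{9}$$

**The energy drifts upward.** Condition on $U$, $S$ and the grid, and assume that $\tau\le a_2+w$, that (9) holds, and that $\max_j|U_j-\mu_j|\le\ell$. By (5), the variables $s_j(U_j'-U_j)/L$ are independent Gaussians. They have a common standard deviation $\delta\sim x/\sqrt\ell$ and means $O(\delta^2L\ell)=o(\delta^2)$. Taylor's theorem gives, uniformly in $j$,
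$$\mathbb E\Gamma_j=\tfrac12\delta^2\ddot h(y_j)+o(\delta^2)h(y_j),$$
$$\operatorname{Var}\Gamma_j=\delta^2\dot h(y_j)^2+o(\delta^2)h(y_j),\qquad\mathbb E|\Gamma_j|^3\le C\delta^3h(y_j).$$

Put $Q=\sum_j\dot h(y_j)^2$. By (7), the mean $\lambda$ and variance $V$ of $\sum_j\Gamma_j$ satisfy
$$\lambda=(1+o(1))\frac{\delta^2}2(A+Q),\qquad V=\delta^2\big(Q+o(A)\big),\qquad\sum_j\mathbb E|\Gamma_j|^3\le C\delta\lambda .$$
By (9), $\lambda$ is bounded away from zero. The arithmetic–geometric mean inequality and (9) also give
$$\lambda/\sqrt V\ge(1-o(1))\,\delta\sqrt A\ge x\sqrt{1-5\varepsilon/c_0}-o(1).$$

By Markov's inequality, $\mathbb P(4d\max_j|\Gamma_j|>\lambda/d)\le Cd^6\delta=o(1)$. It remains to bound $\mathbb P(\sum_j\Gamma_j\le\lambda/d)$. If $V\le\delta^{1/3}\lambda^2$, this is $o(1)$ by Chebyshev's inequality. Otherwise the Berry–Esseen theorem applies, with error at most $C\delta\lambda/V^{3/2}=O(\delta^{1/2})$. In both cases the probability is at most $\Phi(-x\sqrt{1-5\varepsilon/c_0})+o(1)$.

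Substituting into (8) and letting $\varepsilon\to0$ completes the proof. ∎

## Appendix B: Proofs for Section 3

### B.1 The limit of derandomized knockoffs

**Lemma B.1.** *In the dense model with $M\ge p$, we have $\max_j|e_j^{\rm avg}-g(Z_j)|\to0$ in probability. Under (4), for every $c>0$, w.h.p.*
$$\{j:Z_j>z^*+c\}\subseteq S_{\rm ebh}\subseteq\{j:Z_j>z^*-c\}.$$
*The same statements hold for $e^\infty$ and $S_\infty$.*

*Proof.* Call a run *regular* if the empirical distribution function of its statistics is uniformly within $p^{-1/4}$ of $G$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the nulls and the signals separately. A run is then irregular with probability $e^{-\Omega(\sqrt p)}$. By Markov's inequality, w.h.p. both the fraction of irregular runs and the conditional probability of an irregular run given $Z$ are at most $p^{-3}$. Since $e_j^{(m)}\le p$, irregular runs contribute at most $p^{-2}$ to $e_j^{\rm avg}$ or $e_j^\infty$.

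The ratio $G(-t)/(1-G(t))$ decreases strictly to zero. To see this, divide its numerator and denominator by $\Phi(-t/\sqrt2)$ and use log-concavity of $\Phi$. Hence, uniformly over regular runs,
$$T^{(m)}=t_{\rm kn}+o(1),\qquad e_j^{(m)}=(1+o(1))\frac{\mathbf 1\{W_j^{(m)}\ge T^{(m)}\}}{G(-t_{\rm kn})}.\tag{10}$$
Bound the indicator above and below using deterministic thresholds $t_{\rm kn}\pm o(1)$. Hoeffding's inequality given $Z$ and a union bound then prove the first claim.

By (4), for small $c$ the set $\{j:Z_j>z^*+c\}$ is self-consistent w.h.p., so it lies in $S_{\rm ebh}$. Conversely, let $z=\min_{j\in S_{\rm ebh}}Z_j$. Self-consistency gives $\alpha g(z)\bar F(z)\ge1-o_P(1)$. Since $\sup_{z\le z^*-c}\alpha g(z)\bar F(z)<1$, the second inclusion follows. The argument for $e^\infty$ and $S_\infty$ is the same, with conditional expectations in place of averages. ∎

### B.2 Proof of Theorem 3

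**Part (a).** By Lemma B.1, a faithful rule splits $I=[z^*-c,z^*+c]$ w.h.p., with $J=[p]$. Apply Theorem 1 with $\rho=(1-o(1))\,p\min_If$, and let $c\to0$.

**Part (b).** We first fix a small $\varepsilon$, and let the $\omega_l$ be i.i.d. standard exponential and shared by the analysts.

*Step 1: the tuning is common to both analysts.* By Lemma B.1, $\min_{j\in S_{\rm ebh}}U_j\to z^*$ in probability. For all but countably many $\varepsilon$, neither $z^*/\varepsilon+1/2$ nor any $f(i\varepsilon)/\varepsilon$ with $i\in\mathbb Z$ is an integer. For such $\varepsilon$, both analysts w.h.p. obtain the same deterministic values
$$\hat z\in(z^*+\varepsilon,z^*+3\varepsilon),\qquad\hat\rho\in(\rho,\rho+\varepsilon p),\qquad\text{where }\rho=pf(\hat z).$$
All the $z_l$ are within $o(1)$ of $\hat z$. By (4) and Lemma B.1, w.h.p. every candidate set $\{j:U_j>z_l\}$ is self-consistent and differs from $S_\infty$ in $O(\varepsilon p)$ features. So the analysts agree if they choose the same $l$ and no feature has $U_j$ and $U_j'$ on opposite sides of $z_l$.

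*Step 2: independent blocks.* Let $b=(\log p)^2/p$, and let block $l$ consist of the features with $Z_j\in(z_l-b/2,z_l+b/2]$. Since $x<\infty$, w.h.p. all $|U_j-Z_j|$ and $|U_j'-Z_j|$ are below $b/4$. Also $L=o(b)$, and $\psi_\varepsilon=1$ outside a bounded interval. We may therefore compute $r_l$, $r_l'$ and the crossings of $z_l$ from block $l$ alone.

The blocks have total length $o(1)$. The total variation distance between $\mathrm{Bin}(m,q)$ and $\mathrm{Poisson}(mq)$ is at most $q$ (Barbour and Hall, 1984). Applying this to nulls and signals separately, we may treat the $Z_j$ in the blocks as a Poisson process. Its intensity is $(1+o(1))\rho$ uniformly, and the blocks are now independent. All estimates below are uniform in $l$.

Let $\nu$ be the intensity measure of the points
$$(y,y')=\big((U_j-z_l)/L,\ (U_j'-z_l)/L\big)$$
in block $l$. It is finite and symmetric in $(y,y')$. Write $u=\psi_\varepsilon(y)$ and $u'=\psi_\varepsilon(y')$. Then $\mathbb Er_l=\exp\{-\int(1-u^2)\,d\nu\}$, and these means agree across $l$ up to a factor $p^{o(1)}$. Let $\mathbb Q_l$ be the law tilted by $r_l/\mathbb Er_l$. Under $\mathbb Q_l$, the block is Poisson with intensity $u^2\nu$.

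*Step 3: the total weight concentrates.* Under $\mathbb Q_l$, the variable $\log(r_l/\mathbb Er_l)$ has variance $O(\log p)$ and mean
$$\int H(u^2)\,d\nu=(1+o(1))\rho LB_\varepsilon\le(1-2\varepsilon+o(1))\log p .$$
Hence $\mathbb Q_l(r_l>p^{1-3\varepsilon/2}\,\mathbb Er_l)\to0$.

Let $\Sigma=\sum_l\mathbb Er_l$, and discard from $\sum_lr_l$ the terms above this level. What remains has mean $(1-o(1))\Sigma$ and variance at most $p^{1-3\varepsilon/2+o(1)}\Sigma^2/K=o(\Sigma^2)$. Thus $R=\sum_lr_l/\Sigma\to1$ in $L^1$, and likewise $R'\to1$.

*Step 4: the overlap within a block.* Let $A_\varepsilon=\int_{\mathbb R}\dot\psi_\varepsilon^2$ and $\eta=u'/u-1$. Write $y=t+(\sigma/L)\xi$ and $y'=t+(\sigma/L)\xi'$, where $\sigma/L\to0$. For almost every $t$, the ratio $(u'-u)^2/(\sigma/L)^2$ converges to $\dot\psi_\varepsilon(t)^2(\xi'-\xi)^2$. It is dominated by $C(\xi'-\xi)^2\,\mathbf 1\{|t|\le C+|\xi|+|\xi'|\}$. Therefore
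$$\int(u'-u)^2\,d\nu\to x_\varepsilon^2:=\lim\frac{2\sigma^2\rho A_\varepsilon}{L}=\lim\frac{2\sigma^2\rho\hat\rho A_\varepsilon B_\varepsilon}{(1-2\varepsilon)\log p}.$$
By (6), $A_\varepsilon,B_\varepsilon\to c_0$ as $\varepsilon\to0$, so $x_\varepsilon\to x$.

The same domination gives, for every $c>0$,
$$\int(u'-u)^2\,\mathbf 1\{|\eta|>c\}\,d\nu\to0,\qquad\int u^2\,\mathbf 1\{yy'\le0\}\,d\nu\to0.\tag{11}$$
For the second limit, use $u\le C|y-y'|$ when $yy'\le0$. This limit shows that under $\mathbb Q_l$, w.h.p. no feature crosses $z_l$.

Under $\mathbb Q_l$, the sum of $\eta$ over the block has variance $\int(u'-u)^2d\nu$. By symmetry of $\nu$, its mean is
$$\int(uu'-u^2)\,d\nu=-\tfrac12\int(u'-u)^2\,d\nu .$$
The first limit in (11) is Lindeberg's condition for this Poisson sum. It follows that $\sum\eta\Rightarrow\mathcal N(-x_\varepsilon^2/2,x_\varepsilon^2)$, and that $\max|\eta|\to0$ and $\sum\eta^2\to x_\varepsilon^2$ in probability. Hence
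$$\log(r_l'/r_l)=2\sum\log(1+\eta)\Rightarrow\mathcal N(-2x_\varepsilon^2,4x_\varepsilon^2).$$

A variable $\zeta$ with this law has $\mathbb E\min(1,e^\zeta)=2\Phi(-x_\varepsilon)$. Thus
$$\Lambda=\frac1\Sigma\sum_l\min(r_l,r_l')\,\mathbf 1\{\text{no feature crosses }z_l\}$$
satisfies $\mathbb E\Lambda\to2\Phi(-x_\varepsilon)$.

*Step 5: choosing the same cutoff.* We use the standard correlated sampling bound (Kleinberg and Tardos, 2002), in its exponential form. Given the weights, both analysts choose $l$ with probability
$$\Big(\sum_i\max\Big\{\frac{r_i}{r_l},\frac{r_i'}{r_l'}\Big\}\Big)^{-1}\ge\frac{\min(r_l,r_l')}{\sum_i\max(r_i,r_i')}.$$
Summing over the cutoffs that no feature crosses gives
$$\mathbb P(S=S')\ge\mathbb E\Big[\frac{\Lambda}{R+R'-\Lambda}\Big]-o(1).$$
Restrict to the event $R+R'\le2+c$. By Step 3 and $\Lambda\le R$, this changes $\mathbb E\Lambda$ by $o(1)$. Apply Jensen's inequality to $t\mapsto t/(2+c-t)$, and let $c\to0$. We obtain
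$$\liminf\mathbb P(S=S')\ge\frac{2\Phi(-x_\varepsilon)}{2-2\Phi(-x_\varepsilon)}=\frac{\Phi(-x_\varepsilon)}{\Phi(x_\varepsilon)} .$$

For each $p$, some fixed $\omega$ does at least as well as this average, and Step 1 holds for every $\omega$. Letting $\varepsilon\to0$ sufficiently slowly, through the values allowed in Step 1, proves (b). ∎

### B.3 Proof of Theorem 4

Choose $z_1$ with $\alpha_1g(z_1)\bar F(z_1)>1$. By the first claim of Lemma B.1, w.h.p. $S_{\rm ebh}(\alpha)\supseteq\{j:Z_j>z_1\}$ for all $\alpha\in[\alpha_1,\alpha_2]$. The cutoff $p/(\alpha|S_{\rm ebh}(\alpha)|)$ then lies in $\mathcal C=[1,g(z_1)]$.

Call $t\in\mathcal C$ *clear* if the set $\{j:e_j^{\rm avg}\ge t\}$ is the same for both analysts. If both select $s$ at level $\alpha$, then $t=p/(\alpha|s|)$ is clear and this common set is $s$. For fixed $s$, the map $\log\alpha\mapsto\log t$ is an isometry, and different sets $s$ have disjoint images. It therefore suffices to show that the clear points have Lebesgue measure $o_P(1)$.

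Condition on a value of $Z$ for which an irregular run has probability at most $p^{-3}$. Exchanging $Z_i$ and $Z_j$ changes the law of a run by at most $|Z_i-Z_j|$ in total variation. Regularity is invariant under relabelling, and e-values are bounded on regular runs by (10). Hence
$$|e_i^\infty-e_j^\infty|\le C|Z_i-Z_j|+p^{-2}.\tag{12}$$

Take a bounded interval whose image under $g$ contains $\mathcal C$ in its interior, and sort the $Z_j$ in it. By Lemma B.1, w.h.p. each $t\in\mathcal C$ lies between the values of $e^\infty$ at two consecutive features.

Fix an integer $N$. Call the spacing between consecutive features *wide* if fewer than $N$ of the $Z_j$ lie within $\sigma$ to the right of its left endpoint. A point $z$ can lie in a wide spacing only if $[z-\sigma/2,z]$ contains no $Z_j$, or $(z,z+\sigma/2]$ contains fewer than $N$. Since $p\sigma\to\infty$, the wide spacings have total length $o_P(1)$. By (12), every $t\in\mathcal C$ outside a set of measure $o_P(1)$ therefore has $N$ features with bounded $Z_j$ and $|e_j^\infty-t|\le C\sigma$. Here $C$ does not depend on $N$.

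By (10) and the bound on irregular runs, uniformly in $j$ and conditionally on $Z$,
$$e_j^{(1)}-\frac{\mathbf 1\{W_j^{(1)}\ge t_{\rm kn}\}}{G(-t_{\rm kn})}\to0\quad\text{in }L^2 .$$
These indicators are conditionally independent across $j$. So for the $N$ features and both analysts, the variables $(e_j^{\rm avg}-e_j^\infty)/\sigma$ are asymptotically independent centered Gaussians, with variances bounded away from zero and infinity.

Each of the $N$ features thus falls on opposite sides of $t$ for the two analysts with limiting probability at least some $q>0$ that does not depend on $N$. The conditional probability that $t$ is clear is at most $(1-q)^N+o(1)$. Integrating over $t$ and letting $N\to\infty$ completes the proof. ∎
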